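\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\et{\textit{et al.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1:} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Per-Flow Bounds with the Exact Many-Sources Exponent in Stochastic Network Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large deviations theory approximates a queueing tail by the largest Chernoff bound over all time scales. We turn this dominant term into a non-asymptotic upper bound for $n$ independent, identical, stationary Markov-Modulated On-Off flows at a constant-rate server. For the backlog and for FIFO delays, it is an upper bound as it stands, for every $n$ and every positive level. For the sample-path probability which governs SP and EDF delays, it is an upper bound after multiplication by $1+2n\nu$, where $\nu$ is explicit, does not depend on the delay or the deadlines, and vanishes in heavy traffic. In the many-sources regime these bounds match the sample-path probability up to polynomial factors. Under explicit conditions they improve the martingale sample-path bound of Ciucu, Poloczek, and Schmitt by a factor exponential in $n$; for some other parameters we show that the latter bound is false. A further inequality covers heterogeneous birth-death fluids with monotone rates. Under a non-degeneracy condition, it exceeds the dominant term by a factor bounded in the number of flows.
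\end{abstract}

\section{Introduction}
The stochastic network calculus (SNC) reduces the delay analysis of a flow, for many scheduling algorithms, to bounding the probability that a single process ever crosses a level (see Chang~\cite{Chang}). A standard test for such bounds is the superposition of Markov-Modulated On-Off (MMOO) flows, whose aggregate backlog was found by spectral methods by Anick, Mitra, and Sondhi~\cite{AMS}.

One line of work gives bounds for every number of flows $n$. Kingman's martingale method~\cite{Kingman} was adapted to Markovian input by Duffield~\cite{Duffield} and by Palmowski and Rolski~\cite{PR}. Ciucu, Poloczek, and Schmitt~\cite{CPS} extended it to the per-flow level, for First-In-First-Out (FIFO), Static Priority (SP), and Earliest-Deadline-First (EDF) scheduling. Their main theorem bounds a sample-path probability by $K^ne^{-\gamma(C_1u+\sigma)}$, where $K<1$ and the parameter $u$ encodes the scheduler. Later work treated more general arrivals and lower bounds (see~\cite{CPS16,CP18}). More recently, Ciucu, Mehri, and Rizk~\cite{CMR} sharpened martingale bounds by expanding the overshoot in a series and keeping its first terms.

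A second line identifies the correct exponent as $n\to\infty$ (see Weiss~\cite{Weiss}, Botvich and Duffield~\cite{BD}, and Courcoubetis and Weber~\cite{CW}; for priorities, see Shakkottai and Srikant~\cite{SS} and Wischik~\cite{Wischik}). It is the exponent of the largest Chernoff bound over all time scales, which we call the \textit{dominant term} $B$. Refinements were given by Likhanov and Mazumdar~\cite{LM} in discrete time and by Dominici and Knessl~\cite{DK} for the MMOO model. These results are asymptotic and give no guarantee for a given system. For Gaussian input, Choe and Shroff~\cite{CS} proved that the analogue of $B$ is an asymptotic upper bound, and observed numerically that it behaves like a global one.

In this paper we prove bounds which hold for every $n$ and have the exponent of $B$. For independent, identical, stationary MMOO flows, the sample-path probability of~\cite{CPS} is at most $B$ if $u=0$ and $\sigma>0$, and the constant one is best possible. For all $u$ and $\sigma$ it is at most $(1+2n\nu)B$, where $\nu$ depends only on the `On' probability and the utilization. The gain over~\cite{CPS} is exponential in $n$ for FIFO, and also for SP and EDF under conditions which include the parameters of the experiments in~\cite{CPS}. Some condition is needed, because the main theorem of~\cite{CPS} fails in part of its stated range. We give a counterexample, and show that the SP delay bound derived from that theorem is nevertheless correct. For heterogeneous birth-death fluids with monotone rates, we obtain $B$ plus an explicit correction.

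The exponent itself is classical, and the Union Bound or the Bene\v{s} method (see Norros~\et~\cite{Norros}) can also reach it. However, the former pays for every time slot near the dominant one, and the latter needs the joint law of the cumulative arrivals and the arrival rate. Our contribution is the control of the prefactor, uniformly in the level and in the scheduling parameter, using only moment generating functions. To our knowledge, these inequalities are new.

The proofs borrow two ideas. Subsolutions of a Hamilton-Jacobi equation generate supermartingales, as in the work of Dupuis and Wang on importance sampling~\cite{DW}. Positive association can replace the martingale property in Doob's inequality, as shown by Newman and Wright~\cite{NW}; Angrishi and Killat~\cite{AK} used such inequalities in SNC for independent increments.

Section~\ref{sec:idea} explains where the existing methods lose accuracy, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:mmoo} proves the new bounds and compares them with the Martingale bounds. Section~\ref{sec:concl} concludes. The Appendix treats heterogeneous flows and collects auxiliary results.

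\section{Two Ways to Bound a Supremum and Their Costs}\label{sec:idea}
Let $X(\tau)$ be the excess of the arrivals over the service and the target level, in a window of length $\tau$. The quantities to be compared are
\begin{equation}
\Pi:=\P\left(X(\tau)\geq0\textrm{ for some }\tau\geq0\right)\quad\textrm{and}\quad
B:=\sup_{\tau\geq0}\,\inf_{\theta\geq0}E\left[e^{\theta X(\tau)}\right].\label{eq:PiB}
\end{equation}

The Union Bound can use the best $\theta$ for each $\tau$, but it replaces the supremum in $B$ by a sum. For example, let $X(\tau)$ be a standard Brownian motion minus $\delta\tau+\ell$, with $\delta,\ell>0$. Then $\Pi=B=e^{-2\delta\ell}$, whereas a sum over a fixed time grid has of the order of $\sqrt\ell$ terms comparable to $B$.

The martingale method avoids the sum, but it uses a single exponential function of the backlog and of the number of active flows. The best such function depends on the distance to the level, and with many flows the wrong choice costs an exponential factor. We will take the minimum of a family of exponential functions, so that the choice adapts to the state. The minimum turns out to be a supermartingale, although its members need not be.

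\section{Queueing Model}\label{sec:model}
Time is continuous. There are $n$ sub-flows, modulated by independent stationary Markov processes $Z_i(t)\in\{0,1\}$, $t\in\mathbb{R}$. Each jumps from $0$ to $1$ at rate $\mu$ and back at rate $\lambda$, so that $p:=\mu/(\lambda+\mu)$ is the `On' probability. We choose the data unit so that the peak rate is $1$. The server has rate $C=nc$ with $p<c<1$, and the utilization is $\rho=p/c$.

Given \textit{head starts} $s_1,\dots,s_n\geq0$ and a level $\ell\in\mathbb{R}$, let
\begin{equation}
X(\tau):=\sum_{i=1}^n\int_{-s_i}^{\tau}Z_i(v)\,dv-C\tau-\ell,\qquad\tau\geq0.\label{eq:X}
\end{equation}
Define $\Pi$ and $B$ by Eq.~(\ref{eq:PiB}), and put
\[
F(\theta,\tau):=\log E\left[e^{\theta X(\tau)}\right],\qquad h(\tau):=\inf_{\theta\geq0}F(\theta,\tau),\qquad\textrm{so that }\log B=\sup_\tau h(\tau).
\]

In the \textit{two-class scenario} of~\cite{CPS}, a through aggregate $A_1$ has $n_1$ sub-flows, a cross aggregate $A_2$ has $n_2=n-n_1$, and $C_1=n_1c$. Give the through sub-flows head start $0$ and the cross sub-flows head start $u$, and let $\ell=Cu+\sigma$. Reversing time about $t-u$ and using reversibility, we get for all $0\leq u\leq t$
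\begin{equation}
\P\Big(\sup_{0\leq s<t-u}\left\{A_1(s,t-u)+A_2(s,t)-C(t-s)\right\}>\sigma\Big)\leq\Pi.\label{eq:cps}
\end{equation}
The left side is the probability treated in Theorem~1 of~\cite{CPS}. If all $s_i=0$ and $\ell>0$, then $\Pi$ is the probability that the stationary backlog is at least $\ell$.

We use the constants
\[
\gamma:=\frac{(\lambda+\mu)(1-\rho)}{1-c},\quad
K:=\Big(\frac pc\Big)^{c}\Big(\frac{1-p}{1-c}\Big)^{1-c},\quad
\nu:=\log\Big(1+\frac{(c-p)^2}{p(1-p)}\Big),\quad
\kappa:=\nu+\log K,\quad
\beta^*:=\log\frac{c(1-p)}{p(1-c)}.
\]
Here $\gamma$ and $K<1$ are the constants of~\cite{CPS}. The expression
\[
M:=K^ne^{-\gamma\left(\ell-c\sum_is_i\right)}
\]
equals their bound $K^ne^{-\gamma(C_1u+\sigma)}$ in the two-class scenario.

\section{Bounds for MMOO Processes}\label{sec:mmoo}
We first derive the new bounds. We then revisit the Martingale bounds and compare the two for large levels, for many flows, and numerically. Define
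\[
R(b):=\mu(e^b-1)+\lambda(1-e^{-b}),\qquad N(b):=c\lambda(1-e^{-b})-(1-c)\mu(e^b-1),\qquad q(b):=\frac{pe^b}{1-p+pe^b}.
\]
The functions $R$ and $q$ are strictly increasing, with $R(0)=0$, $R(\beta^*)=\gamma$, and $q(\beta^*)=c$. Direct substitution gives
\begin{equation}
N(b)=(\gamma-R(b))\,\psi(b),\qquad\psi(b):=\frac{c(1-c)(e^b-1)}{1-c+ce^b}.\label{eq:factor}
\end{equation}
In particular, $N>0$ on $(0,\beta^*)$ and $N(0)=N(\beta^*)=0$. For $\beta\geq0$ and $\theta>R(\beta)$ let
\[
\Psi(\theta,\beta):=\int_0^\beta\frac{N(b)}{\theta-R(b)}\,db.
\]
By Eq.~(\ref{eq:factor}), $\Psi$ extends continuously to $[\gamma,\infty)\times[0,\beta^*]$. On this set it is non-increasing in $\theta$ and non-decreasing in $\beta$, and
\[
\Psi(\gamma,\beta^*)=\log\left(1-c+ce^{\beta^*}\right)-c\beta^*=\kappa.
\]
Hence $0<\kappa<\nu$. Finally, define the \textit{gain}
\[
G(x):=\inf_{\theta>\gamma}\left\{(\theta-\gamma)x+n\Psi(\theta,\beta^*)\right\},\qquad x\geq0.
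\]
It is non-decreasing and positive for $x>0$, with $G(0)=0$ and $G(\infty)=n\kappa$.

\subsection{Dominant-Term Bounds}
\begin{theorem}{(\textsc{Dominant-Term Sample-Path Bound})}\label{th:main}
Consider $n$ independent, identical, stationary MMOO sub-flows with $p<c<1$, as in Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] For all head starts $s_i\geq0$ and all $\ell$,
\begin{equation}
\Pi\leq\min\left\{e^{n\nu},\,2+n\kappa\right\}B\leq(1+2n\nu)B.\label{eq:a}
\end{equation}
\item[(b)] If $\ell>\sum_is_i$, then $\Pi\leq Me^{-G(\ell-\sum_is_i)}$.
\item[(c)] If all $s_i=0$ and $\ell>0$, then
\begin{equation}
\Pi\leq B=K^ne^{-\gamma\ell-G(\ell)}.\label{eq:c}
\end{equation}
\end{enumerate}
\end{theorem}
\medskip

The prefactor in~(a) does not depend on $\ell$ or on the head starts. For fixed $p$, it tends to one when $n(1-\rho)^2\to0$, and it stays bounded when $n(1-\rho)^2$ does. The exponent in~(c) is the many-sources rate of Weiss~\cite{Weiss}; the new statement is the inequality for each $n$. Its constant cannot be lowered: for $n=1$ one has $\Pi=\rho e^{-\gamma\ell}$ (see~\cite{AMS}) and $B\leq e^{-\gamma\ell}$, and $\rho$ can be arbitrarily close to one.

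The proof uses two lemmas. The first computes $F$, and the second constructs the supermartingale announced in Section~\ref{sec:idea}. The main step then dominates a conditional crossing probability by a mixture of functions, each of which has mean at most $B+\eps$. We also use the following special case of Theorem~\ref{th:gen}, whose proof in the Appendix is independent of this section:
\begin{equation}
\Pi\leq\sup_{\tau\geq0}e^{F(\theta,\tau)}\qquad\textrm{for each fixed }\theta\geq0.\label{eq:fixed}
\end{equation}

Write $\xi(\tau):=\sum_iZ_i(\tau)-C$, $\xi:=\xi(0)$, and $S(\tau):=\int_0^\tau\xi(v)\,dv=X(\tau)-X(0)$. Let
\[
Y(\theta,\beta):=\exp\left\{\beta\xi+\theta X(0)-n\Psi(\theta,\beta)\right\}.
\]
For $\theta>0$, let $b_\theta$ solve $b'=\theta-R(b)$ with $b(0)=0$. It increases strictly to $R^{-1}(\theta)$.

\begin{lemma}{(\textsc{Moment Generating Functions})}\label{lm:mgf}
For $\theta>0$ and $\tau\geq0$,
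\begin{equation}
e^{F(\theta,\tau)}=E\left[Y(\theta,b_\theta(\tau))\right],\qquad
\partial_\tau F(\theta,\tau)=\theta\sum_i\left(q(b_\theta(s_i+\tau))-c\right).\label{eq:mgf}
\end{equation}
The function $F(\theta,\cdot)$ is decreasing for $0<\theta\leq\gamma$, and
\begin{equation}
e^{-n\nu}e^{F(\gamma,0)}\leq\inf_\tau e^{F(\gamma,\tau)}=E\left[Y(\gamma,\beta^*)\right]=Me^{-n\kappa}.\label{eq:gam}
\end{equation}
Moreover,
\begin{equation}
\theta\geq\gamma\ \textrm{ and }\ \partial_\theta F(\theta,0)\leq0\quad\textrm{imply}\quad\inf_\tau F(\theta,\tau)\leq\log B.\label{eq:swap}
\end{equation}
\end{lemma}

\begin{pf}
Let $g_z(t):=E[\exp\{\theta\int_0^t(Z_1(v)-c)dv\}\mid Z_1(0)=z]$. The backward equations are
\[
g_0'=\mu(g_1-g_0)-\theta cg_0,\qquad g_1'=\lambda(g_0-g_1)+\theta(1-c)g_1.
\]
They give $\log(g_1/g_0)=b_\theta$ and $(c\log g_1+(1-c)\log g_0)'=-N(b_\theta)$. Substituting $b=b_\theta(v)$ in the time integral yields
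\[
g_z(t)=\exp\left\{b_\theta(t)(z-c)-\Psi(\theta,b_\theta(t))\right\}.
\]
The first identity in Eq.~(\ref{eq:mgf}) follows by conditioning on the paths up to time $0$. Next let $\bar g_\theta:=(1-p)g_0+pg_1$. Since $(1-p)\mu=p\lambda$, we have $(\log\bar g_\theta)'=\theta(q(b_\theta)-c)$. The second identity now follows from
\begin{equation}
F(\theta,\tau)=\sum_i\log\bar g_\theta(s_i+\tau)-\theta\Big(\ell-c\sum_is_i\Big).\label{eq:Fsum}
\end{equation}

If $\theta\leq\gamma$ then $b_\theta<\beta^*$, so $F(\theta,\cdot)$ decreases. Because $E[e^{\beta^*(Z_1(0)-c)}]=K$, the function $\bar g_\gamma$ decreases from $1$ to $Ke^{-\kappa}=e^{-\nu}$. Letting $\tau\to\infty$ in Eqs.~(\ref{eq:mgf}) and~(\ref{eq:Fsum}) gives Eq.~(\ref{eq:gam}).

For Eq.~(\ref{eq:swap}), note from Eq.~(\ref{eq:mgf}) that $F(\gamma/2,\tau)\to-\infty$ as $\tau\to\infty$, whereas $F(\theta,\cdot)$ is bounded below for $\theta\geq\gamma$. Convexity in $\theta$ then gives $\partial_\theta F(\theta,\tau)\to\infty$. Hence $\partial_\theta F(\theta,\tau)=0$ for some $\tau\geq0$, and at this point $F(\theta,\tau)=h(\tau)\leq\log B$.
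\end{pf}

For $x>0$ and $0\leq\beta\leq\beta^*$ define
\[
f(x,\xi):=\P\left(S(\tau)\geq x\textrm{ for some }\tau\geq0\mid\xi\right),\qquad
\Phi(x,\beta):=\inf_{\theta>R(\beta)}\left\{\theta x+n\Psi(\theta,\beta)\right\}.
\]
Then $\Phi(x,0)=0$, $\Phi(x,\beta^*)=\gamma x+G(x)$, and $\Phi$ is non-decreasing in $\beta$.

\begin{lemma}{(\textsc{Adaptive Supermartingale})}\label{lm:super}
For $\beta>0$ the infimum defining $\Phi$ is attained at a unique point $\vartheta(x,\beta)>R(\beta)$. With $\vartheta(x,0):=0$, the function $\vartheta$ is continuous. For all $x>0$, all $\xi$, and all $\beta\in[0,\beta^*]$,
\begin{equation}
f(x,\xi)\leq e^{\beta\xi-\Phi(x,\beta)}.\label{eq:super}
\end{equation}
\end{lemma}

\begin{pf}
Let $\beta>0$. The first-order condition for the convex minimization is
\[
n\int_0^\beta\frac{N(b)}{(\theta-R(b))^2}\,db=x.
\]
The left side decreases strictly from $\infty$ to $0$ on $\theta>R(\beta)$; for $\beta=\beta^*$ the divergence follows from Eq.~(\ref{eq:factor}). By the implicit function theorem the unique solution $\vartheta$ is smooth, and
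\begin{equation}
\partial_x\Phi=\vartheta,\qquad\partial_\beta\Phi=\frac{nN(\beta)}{\vartheta-R(\beta)}.\label{eq:env}
\end{equation}
With $\bar N:=\max_{[0,\beta^*]}N$, the bound $\Psi(\theta,\beta)\leq\bar N\beta/(\theta-R(\beta))$ and the first-order condition give
\begin{equation}
0\leq\Phi(x,\beta)\leq R(\beta)x+2\sqrt{n\bar N\beta x},\qquad0<\vartheta-R(\beta)\leq\sqrt{n\bar N\beta/x}.\label{eq:small}
\end{equation}
Thus $\Phi$ and $\vartheta$ are continuous also at $\beta=0$, and
\[
U(x,\xi):=\min_{0\leq\beta\leq\beta^*}e^{\beta\xi-\Phi(x,\beta)}
\]
is locally Lipschitz in $x>0$.

The process $(x-S(\tau),\xi(\tau))$ has generator $\mathcal{A}=-\xi\partial_x+\mathcal{L}$, where $\mathcal{L}$ is the generator of $\xi(\tau)$. With $k=\xi+C$ active sub-flows,
\[
\mathcal{L}e^{\beta\xi}=\left[\mu(n-k)(e^\beta-1)-\lambda k(1-e^{-\beta})\right]e^{\beta\xi}=-\left[\xi R(\beta)+nN(\beta)\right]e^{\beta\xi}.
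\]
Fix $(x,\xi)$ such that either $\xi=0$ or $U(\cdot,\xi)$ is differentiable at $x$. Let $\beta$ attain the minimum there, and let $w(x',\xi'):=e^{\beta\xi'-\Phi(x',\beta)}$. Since $U\leq w$ everywhere, with equality at $(x,\xi)$, at that point
\[
\mathcal{A}U\leq\mathcal{A}w=w\left[\xi\left(\vartheta-R(\beta)\right)-nN(\beta)\right].
\]
If $\beta=0$, the bracket vanishes. If $\beta>0$, minimality implies that the left derivative of $\beta\xi-\Phi(x,\beta)$ in $\beta$ is non-positive. By Eq.~(\ref{eq:env}), this says exactly that the bracket is non-positive. Hence $\mathcal{A}U\leq0$.

Take $0<\eps<x$ and $T:=\inf\{\tau:S(\tau)>x-\eps\}$. The path of $S$ is piecewise linear, so while $\xi(\tau)\neq0$ it spends no time in the null set where $U$ is not differentiable. By Dynkin's formula, which requires only absolute continuity between jumps (see Davis~\cite{Davis}), $U(x-S(\tau),\xi(\tau))$ stopped at $T$ is a supermartingale. On $\{T<\infty\}$ we have $x-S(T)=\eps$ and, by right-continuity, $\xi(T)>0$. The stopped value is therefore at least $e^{-\Phi(\eps,\beta^*)}$, and so
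\[
f(x,\xi)\leq\P(T<\infty\mid\xi)\leq U(x,\xi)\,e^{\Phi(\eps,\beta^*)}.
\]
Let $\eps\downarrow0$ and use Eq.~(\ref{eq:small}).
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}]
Put $x:=-X(0)$. By the Markov property,
\begin{equation}
\Pi=\P(x\leq0)+E\left[f(x,\xi);\,x>0\right].\label{eq:split}
\end{equation}
By Eq.~(\ref{eq:gam}), we also have $E[e^{\beta^*\xi-\gamma x}]=M$.

\textit{Part (b).} Here $x\geq\ell-\sum_is_i>0$. Lemma~\ref{lm:super} with $\beta=\beta^*$ gives $\Pi\leq E[e^{\beta^*\xi-\gamma x-G(x)}]$, and $G$ is non-decreasing.

\textit{Part (c).} By~(b), only the equality remains to be shown. For $\theta>\gamma$, the function $b_\theta$ reaches $\beta^*$ at time $\tau_\theta=\int_0^{\beta^*}db/(\theta-R(b))$, and $\theta\mapsto\tau_\theta$ maps $(\gamma,\infty)$ onto $(0,\infty)$. By Eq.~(\ref{eq:mgf}),
\[
\min_\tau F(\theta,\tau)=F(\theta,\tau_\theta)=n\log K-\theta\ell-n\Psi(\theta,\beta^*).
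\]
The supremum of the right side over $\theta>\gamma$ is $n\log K-\gamma\ell-G(\ell)$. It is at least $\log B$, because $h(\tau_\theta)\leq F(\theta,\tau_\theta)$ and $h(0)=-\infty$. It is at most $\log B$ by Eq.~(\ref{eq:swap}), because $\partial_\theta F(\theta,0)=-\ell<0$.

\textit{Part (a).} Suppose first that $\partial_\theta F(\gamma,0)\geq0$. Then $h(0)=F(\theta_0,0)$ for some $\theta_0\in[0,\gamma]$. As $F(\theta_0,\cdot)$ is non-increasing, Eq.~(\ref{eq:fixed}) gives $\Pi\leq e^{h(0)}\leq B$.

From now on let $\partial_\theta F(\gamma,0)<0$. Eqs.~(\ref{eq:fixed}), (\ref{eq:gam}), and~(\ref{eq:swap}) give $\Pi\leq e^{F(\gamma,0)}\leq e^{n\nu}B$. We obtain the factor $2+n\kappa$ in three steps.

\textit{Step 1: a monotone curve on which $E[Y]\leq B+\eps$.} Fix $\eps>0$. Choose $\theta_1>\gamma$ such that $\partial_\theta F(\theta_1,0)\leq0$ and $e^{F(\theta_1,0)}\leq B+\eps$. The minimizer of $F(\cdot,0)$ will do if it exists, and otherwise any large $\theta_1$ will. Let $\varphi_\theta^s(\beta)$ be the value at time $s$ of the solution of $b'=\theta-R(b)$ started from $\beta$, and let
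\[
H(\theta,\beta):=\sum_i\left(q(\varphi_\theta^{s_i}(\beta))-c\right).
\]
By comparison of solutions, $H$ is continuous, strictly increasing in $\beta$, and non-decreasing in $\theta$. Also $H(\gamma,\beta^*)=0$. Therefore
\[
\hat\beta(\theta):=\min\left\{\beta\in[0,\beta^*]:H(\theta,\beta)\geq0\right\}
\]
is continuous and non-increasing on $[\gamma,\theta_1]$, with $\hat\beta(\gamma)=\beta^*$.

Eq.~(\ref{eq:mgf}) reads $\partial_\tau F(\theta,\tau)=\theta H(\theta,b_\theta(\tau))$. For $\theta>\gamma$, the function $F(\theta,\cdot)$ thus decreases until $b_\theta$ reaches $\hat\beta(\theta)$, and increases afterwards. Together with Eqs.~(\ref{eq:gam}) and~(\ref{eq:swap}), this gives
\begin{align*}
E\left[Y(\theta_1,\beta)\right]&\leq e^{F(\theta_1,0)}\leq B+\eps&&\textrm{for }0\leq\beta\leq\hat\beta(\theta_1),\\
E\big[Y(\theta,\hat\beta(\theta))\big]&=\inf_\tau e^{F(\theta,\tau)}\leq B&&\textrm{for }\gamma\leq\theta\leq\theta_1.
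\end{align*}
Join these two pieces into a continuous curve $(\theta_r,\beta_r)$, $0\leq r\leq1$, running from $(\theta_1,0)$ at $r=0$ to $(\gamma,\beta^*)$ at $r=1$. Along it $\theta_r$ is non-increasing and $\beta_r$ is non-decreasing. Hence $a_r:=n\Psi(\theta_r,\beta_r)$ is continuous and non-decreasing, from $0$ to $n\kappa$. Write $Y_r:=Y(\theta_r,\beta_r)$.

\textit{Step 2: domination by a mixture.} Fix an outcome with $x>0$. The continuous function $r\mapsto\vartheta(x,\beta_r)-\theta_r$ is negative at $r=0$ and positive at $r=1$, so it vanishes at some $r_0$. For $r\geq r_0$, monotonicity gives
\[
\Phi(x,\beta_r)\geq\Phi(x,\beta_{r_0})=\theta_{r_0}x+a_{r_0}\geq\theta_rx+a_{r_0}.
\]
Lemma~\ref{lm:super} with $\beta=\beta_r$ then yields $f(x,\xi)\,e^{-(a_r-a_{r_0})}\leq Y_r$. Since
\[
\int_{r_0}^1e^{-(a_r-a_{r_0})}\,da_r+e^{-(a_1-a_{r_0})}=1,
\]
we conclude that
\[
f(x,\xi)\leq\int_0^1Y_r\,da_r+Y_1.
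\]
The mixing measure on the right does not depend on the outcome.

\textit{Step 3: taking expectations.} The Chernoff bound gives $\P(x\leq0)\leq e^{h(0)}\leq B$. By Eq.~(\ref{eq:split}) and the first two steps, $\Pi\leq B+(n\kappa+1)(B+\eps)$. Now let $\eps\downarrow0$.

The last inequality in Eq.~(\ref{eq:a}) holds because $e^{n\nu}\leq1+2n\nu$ if $n\nu\leq1$, and $2+n\kappa\leq1+2n\nu$ otherwise.
\end{pf}

We now bound the virtual delay $W_1$ of the through aggregate, for $d>0$. The reduction of $\{W_1>d\}$ to sample-path events by service processes is that of~\cite{CPS}, Section~IV-A. Let $B(u_1,u_2,\ell)$ denote the dominant term when the through and cross sub-flows have head starts $u_1$ and $u_2$, and let $\Gamma:=\min\{e^{n\nu},2+n\kappa\}$.

\subsubsection{FIFO}
There are no head starts and $\ell=Cd$. Part~(c) gives the

\noindent\textbf{Dominant-Term Delay Bound (FIFO)}:
\[
\P(W_1>d)\leq K^ne^{-\gamma Cd}e^{-G(Cd)}.
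\]
For all parameters this is strictly smaller than the bound $K^ne^{-\gamma Cd}$ of~\cite{CPS}.

\subsubsection{SP}
When the cross aggregate has priority, its head start is $d$ and $\ell=Cd$. We obtain the

\noindent\textbf{Dominant-Term Delay Bound (SP)}:
\begin{equation}
\P(W_1>d)\leq\min\left\{\Gamma B(0,d,Cd),\ Me^{-G([Cd-n_2d]_+)}\right\},\qquad M=K^ne^{-\gamma C_1d}.\label{eq:sp}
\end{equation}
The first term is part~(a), and the second is part~(b) if $C>n_2$. If $C\leq n_2$, we must show that $\P(W_1>d)\leq M$. A delay exceeding $d$ at time $t$ requires a positive backlog at time $t-d$. The event therefore implies $\sup_\tau S(\tau)>[x]_+$, with $x=-X(0)$. By Lemma~\ref{lm:super}, passing to the limit at level zero if $x\leq0$, its conditional probability is at most $e^{\beta^*\xi-\gamma[x]_+}\leq e^{\beta^*\xi-\gamma x}$. The last expression has mean $M$. Thus Eq.~(\ref{eq:sp}) is never worse than the SP bound of~\cite{CPS}.

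\subsubsection{EDF}
Let $y:=d_1^*-d_2^*$ be the difference of the relative deadlines. If $y\geq0$, the cross head start is $u=\min\{d,y\}$ and $\ell=Cd$. The SP argument gives the

\noindent\textbf{Dominant-Term Delay Bound (EDF, $y\geq0$)}:
\[
\P(W_1>d)\leq\min\left\{\Gamma B(0,u,Cd),\ Me^{-G([Cd-n_2u]_+)}\right\},\qquad M=K^ne^{-\gamma(Cd-n_2cu)}.
\]
If $y<0$, the reduction in~\cite{CPS} produces two events, and we get the

\noindent\textbf{Dominant-Term Delay Bound (EDF, $y<0$)}:
\[
\P(W_1>d)\leq\Gamma B\left(|y|,0,C(d+|y|)\right)+B'.
\]
Here $B'$ is the bound from Eq.~(\ref{eq:c}) for $n_1$ sub-flows, per-flow capacity $C/n_1$, and level $Cd$; if $n_1\leq C$, then $B'=0$.

\subsection{Martingale Bounds}
Theorem~1 of~\cite{CPS} states that the left side of Eq.~(\ref{eq:cps}) is at most $M$ for all $u$ and $\sigma$. Its proof uses that the total arrival rate is at least $C$ when the level is first exceeded. This can fail when $X(0)>0$, that is, when the cross traffic alone has already exceeded the level. The statement can then fail too, even in the SP case $\sigma=0$.

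\begin{proposition}{(\textsc{A Counterexample})}\label{pr:counter}
Let $p=10^{-3}$, $c=10^{-2}$, $n_1=7m$, $n_2=m$, and $\sigma=0$. There are $u>0$ and $c_1>0$ such that, for all $t>u$ and all large $m$, the left side of Eq.~(\ref{eq:cps}) is at least $c_1m^{-1/2}e^{0.034m}K^ne^{-\gamma C_1u}$.
\end{proposition}

\begin{pf}
Consider first $m=1$, so that $C=0.08$. By the proof of Lemma~\ref{lm:mgf}, as $u\to\infty$ the convex functions $\theta\mapsto F(\theta,0)/u$ converge to $\theta q(b)-C\theta=\mu(e^b-1)-C\theta$, where $b=R^{-1}(\theta)$. Their derivatives at $\gamma$ therefore converge to $q(2\beta^*)-C=0.0925-0.08>0$. As $u\downarrow0$, these derivatives tend to $p-C<0$. Choose $u$ such that $\partial_\theta F(\gamma,0)=0$. Then
\[
h(0)=F(\gamma,0)\geq-\nu-\gamma C_1u\geq\log M+0.034,
\]
because $\nu=\log(40/37)<0.078$ and $-8\log K>0.112$. For general $m$, the variable $X(0)$ is a sum of $m$ independent copies of the one just considered. By continuity of the paths, $\{X(0)>0\}$ is contained in the event in Eq.~(\ref{eq:cps}). Apply Lemma~\ref{lm:low}(b).
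\end{pf}

As shown after Eq.~(\ref{eq:sp}), the SP delay bound of~\cite{CPS} is not affected.

\subsection{Large-Level Comparison}
Fix the head starts and let $\ell\to\infty$. Theorem~\ref{th:main}(b) gives
\[
\Pi\leq(1+o(1))\,Me^{-n\kappa}=(1+o(1))\,e^{-n\nu}e^{-\gamma\left(\ell-c\sum_is_i\right)}.
\]
The decay rate $\gamma$ is unchanged, but the prefactor $K^n$ is replaced by the exponentially smaller $e^{-n\nu}$. In terms of Bernoulli laws with parameters $c$ and $p$, the Kullback-Leibler divergence $-\log K$ is replaced by the R\'enyi divergence $\nu$ of order two. Eqs.~(\ref{eq:gam}) and~(\ref{eq:swap}) show that $B\geq Me^{-n\kappa}$ for large $\ell$. In this regime, therefore, $\Pi\leq(1+o(1))B$ for arbitrary head starts.

\subsection{Many-Sources Asymptotics Comparison}
Fix a system, replace each sub-flow by $m$ independent copies with the same head start, and multiply $C$ and $\ell$ by $m$. Then $F$, $B$, and $M$ become $mF$, $B^m$, and $M^m$. Denote the new sample-path probability by $\Pi_m$.

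\begin{theorem}{(\textsc{Exactness of the Exponent})}\label{th:exact}
Consider the model of Theorem~\ref{th:main}.
\begin{enumerate}
\item[(a)] If $B<1$, there is $c_1>0$ such that, for all large $m$,
\[
c_1m^{-1/2}B^m\leq\Pi_m\leq(2+mn\kappa)B^m.
\]
\item[(b)] In the two-class scenario with $\sigma\geq0$, we have $B<M$ under either of the conditions
\[
\textrm{(i)}\ \ n_2u<Cu+\sigma,\qquad\qquad\textrm{(ii)}\ \ u>0,\quad1\leq n_1\leq n_2,\quad c\leq\tfrac12.
\]
\end{enumerate}
\end{theorem}
\medskip

By~(a), no valid bound on $\Pi_m$ improves Theorem~\ref{th:main} by more than a polynomial factor. By~(b), the bound of~\cite{CPS} is too large by an exponential factor. Condition~(i) covers FIFO with any positive delay. Condition~(ii) covers the parameters $n_1=n_2$ and $c\leq2/9$ of the experiments in~\cite{CPS}.

\begin{pf}
Part~(a) follows from Theorem~\ref{th:main}(a) and from Lemma~\ref{lm:low} applied at a maximizer of $h$. Note that $B<1$ forces $E[X(\tau)]<0$ for all $\tau$.

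For~(b), let $\tau^*$ maximize $h$. Under either condition $E[X(\tau)]<0$ for all $\tau$. We distinguish two cases.

\textit{Case $\tau^*>0$.} We first show that $\P(X(\tau^*)>0)>0$. Otherwise $F(\cdot,\tau^*)$ is strictly decreasing, so $F(\theta,\tau^*)>h(\tau^*)$ for every $\theta$. Choose $\theta_2$ with $b_{\theta_2}(\tau^*)>\beta^*$. By Eq.~(\ref{eq:mgf}), $\partial_\tau F$ is bounded below by a positive constant for $\theta\geq\theta_2$ and $\tau\geq\tau^*$. This, and compactness of $[0,\theta_2]$, give $h(\tau)>h(\tau^*)$ for $\tau$ slightly above $\tau^*$, a contradiction.

Hence $F(\cdot,\tau)$ has a positive minimizer depending smoothly on $\tau$ near $\tau^*$. If $\theta^*$ is its value at $\tau^*$, then $(\theta^*,\tau^*)$ is a critical point of $F$. By Eq.~(\ref{eq:mgf}), $\partial_\tau F=0$ forces $\theta^*>\gamma$ and $0<\beta:=b_{\theta^*}(\tau^*)\leq\beta^*$.

In the local coordinates $(\theta,b_\theta(\tau))$ we have $F=\Lambda-n\Psi$, where $\Lambda(\theta,b):=\log E[e^{b\xi+\theta X(0)}]$ is jointly convex. At the critical point, $\partial_\theta\Lambda=n\partial_\theta\Psi\leq0$ and $\partial_b\Lambda=n\partial_\beta\Psi\geq0$. Since $\gamma<\theta^*$ and $\beta^*\geq\beta$, convexity gives
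\[
\log M=\Lambda(\gamma,\beta^*)\geq\Lambda(\theta^*,\beta)=\log B+n\Psi(\theta^*,\beta)>\log B.
\]

\textit{Case $\tau^*=0$.} Under~(i) we have $h(0)=-\infty$, so this case does not occur. Under~(ii), choose $\theta>\gamma$ with $b_\theta(u)=\beta^*$, so that $u=\int_0^{\beta^*}db/(\theta-R(b))$. By Eqs.~(\ref{eq:Fsum}) and~(\ref{eq:factor}), and since $\sigma\geq0$,
\[
\log M-F(\theta,0)\geq n_1\log K+\int_0^{\beta^*}\frac{(\gamma-R(b))\,n_2\psi(b)+(\theta-\gamma)\,n_1c}{\theta-R(b)}\,db.
\]
On the other hand,
\[
-\log K=\int_0^{\beta^*}\tilde\psi(b)\,db,\qquad\tilde\psi(b):=c-q(\beta^*-b)=\frac{c(1-c)(e^b-1)}{c+(1-c)e^b}.
\]
We have $\tilde\psi<c$, and $\tilde\psi\leq\psi$ because $c\leq1/2$. The first integrand is a convex combination of $n_2\psi$ and $n_1c$, with positive weight on the latter. It therefore exceeds $n_1\tilde\psi$, and $\log B=h(0)\leq F(\theta,0)<\log M$.
\end{pf}

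Under a non-degeneracy condition, Corollary~\ref{cor:const} in the Appendix replaces the factor $2+mn\kappa$ by a constant.

\subsection{Numerical Comparisons}
Table~\ref{tb:num} evaluates the constants for the source used in~\cite{CPS}, with $\lambda=0.5$ and $\mu=0.1$. The column $e^{n\kappa}$ is the factor by which the FIFO bound improves on~\cite{CPS} in the limit of large delays. The column $\Gamma$ is the prefactor of the dominant term for SP and EDF. For few flows at high utilization the gain is small, in agreement with the accuracy reported in~\cite{CPS}. It becomes large with more flows or lower utilization.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc|cc|cc|cc}
&&&\multicolumn{2}{c|}{$n=20$}&\multicolumn{2}{c|}{$n=100$}&\multicolumn{2}{c}{$n=1000$}\\
$\rho$&$\nu$&$\kappa$&$e^{n\kappa}$&$\Gamma$&$e^{n\kappa}$&$\Gamma$&$e^{n\kappa}$&$\Gamma$\\\hline
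$0.90$&$0.00247$&$0.00127$&$1.03$&$1.05$&$1.13$&$1.28$&$3.5$&$3.3$\\
$0.75$&$0.02198$&$0.01171$&$1.26$&$1.55$&$3.2$&$3.2$&$1.2\cdot10^5$&$13.7$\\
$0.50$&$0.18232$&$0.10003$&$7.4$&$4.0$&$2.2\cdot10^4$&$12.0$&$2.8\cdot10^{43}$&$102$
\end{tabular}
\caption{Limiting gain and prefactor for $p=1/6$}\label{tb:num}
\end{table}

\section{Conclusions}\label{sec:concl}
For independent identical MMOO flows, the large deviations approximation of the backlog tail is an upper bound for every number of flows. With SP or EDF scheduling, it bounds the sample-path probability up to a factor at most $1+2n\nu$, whatever the delay and the deadlines. The resulting many-sources exponent is exact.

We have not determined whether this factor can be replaced by an absolute constant for arbitrary head starts. Also, our lower bounds concern the sample-path probability. The service-process step from the delay to that probability may lose further accuracy, as Proposition~\ref{pr:counter} and Eq.~(\ref{eq:sp}) together show for SP.

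\appendix
\subsection{Extension to Heterogeneous Birth-Death Fluids}
Let $Z_1,\dots,Z_n$ be independent, stationary, irreducible birth-death processes on finite state spaces, not necessarily with the same law. Sub-flow $i$ sends at rate $r_i(Z_i(t))$, where $r_i$ is non-decreasing. Heterogeneous MMOO flows are a special case. Define $X$ by Eq.~(\ref{eq:X}) with $r_i(Z_i)$ in place of $Z_i$, and define $\Pi$, $B$, $F$, and $h$ as before. Assume that $C$ lies strictly between the total mean rate and the total peak rate.

\begin{theorem}{(\textsc{A General Sample-Path Bound})}\label{th:gen}
Let $\theta:[0,\infty)\to[0,\infty)$ be locally Lipschitz. Let $\omega$ be a bounded function such that every set $\{\omega>z\}$ is an interval and $\omega(\tau)\geq e^{F(\theta(\tau),\tau)}$ for all $\tau$. Then
\begin{equation}
\Pi\leq\sup_\tau\omega(\tau)+\frac12\int_0^\infty\omega(\tau)\sqrt{\partial_\theta^2F(\theta(\tau),\tau)}\,\left[-\theta'(\tau)\right]_+d\tau.\label{eq:gen}
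\end{equation}
\end{theorem}
\medskip

Constant $\theta$ and $\omega$ give Eq.~(\ref{eq:fixed}). In general, the Chernoff parameter may follow the time scale, and a correction is incurred only where it decreases.

\begin{pf}
Let $L_\tau:=\exp\{\theta(\tau)X(\tau)-F(\theta(\tau),\tau)\}$, which has mean one. Write $\mathrm{Cov}_\tau$ for the covariance under the measure $L_\tau\,d\P$. Put $V(\tau):=\sum_ir_i(Z_i(\tau))-C$, $T:=\inf\{\tau\geq0:X(\tau)\geq0\}$, and $I_\tau:=I_{\{T\leq\tau\}}$. We claim that
\begin{equation}
\mathrm{Cov}_\tau(V(\tau),I_\tau)\geq0,\qquad\mathrm{Cov}_\tau(X(\tau),I_\tau)\geq0.\label{eq:fkg}
\end{equation}

To see this, sample the processes on a finite grid of $[-\max_is_i,\tau]$ which contains $\tau$, and replace $X$ by its Riemann sums. The joint law of the samples is a product of one-coordinate factors and of transition probabilities, which are totally positive of order two. It is therefore log-supermodular. The exponential tilt adds only one-coordinate factors and preserves this property. By the FKG inequality, non-decreasing functions of the samples are non-negatively correlated under the tilted law (both cited results are recalled in Appendix~B).

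The discretized versions of $V(\tau)$, $X(\tau)$, and $\phi(\max_{[0,\tau]}X)$ are such functions, for any bounded, continuous, non-decreasing $\phi$. As the mesh tends to zero, the Riemann sums converge boundedly and uniformly on $[0,\tau]$, almost surely. Letting then $\phi$ decrease to the indicator of $[0,\infty)$ proves Eq.~(\ref{eq:fkg}).

The paths of $L$ are locally Lipschitz, with deterministic constants. For almost every $\tau$, the ratio $L_\tau'/L_\tau$ equals $\theta V+\theta'X$ minus its mean under the tilted measure. Hence
\[
E\left[L_\tau'I_\tau\right]=\theta\,\mathrm{Cov}_\tau(V,I_\tau)+\theta'\,\mathrm{Cov}_\tau(X,I_\tau)\geq-\eta(\tau),\qquad\eta:=\tfrac12\sqrt{\partial_\theta^2F}\,[-\theta']_+.
\]
Here we used Eq.~(\ref{eq:fkg}), the Cauchy-Schwarz inequality, and the fact that an indicator has variance at most $1/4$.

For $0\leq t_1\leq t_2$, we have on each path
\[
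L_{t_2}I_{\{T\leq t_2\}}-L_{t_1}I_{\{T<t_1\}}=L_TI_{\{t_1\leq T\leq t_2\}}+\int_{t_1}^{t_2}L_\tau'I_\tau\,d\tau.
\]
The left side has mean at most one. Thus $E[L_T;T\in J]\leq1+\int_J\eta$ for every compact interval $J$, and by monotone convergence for every interval. Finally, $\omega(T)L_T\geq e^{\theta(T)X(T)}\geq1$ on $\{T<\infty\}$. Therefore
\[
\Pi\leq\int_0^{\sup\omega}E\left[L_T;\,T<\infty,\ \omega(T)>z\right]dz\leq\sup\omega+\int_0^\infty\omega(\tau)\eta(\tau)\,d\tau,
\]
which is Eq.~(\ref{eq:gen}).
\end{pf}

\begin{corollary}{(\textsc{Bounded Prefactor})}\label{cor:const}
In the birth-death model, suppose that $B<1$ and that $\P(X(\tau)>0)>0$ at every maximizer $\tau$ of $h$. Under the many-sources scaling, Eq.~(\ref{eq:gen}) gives $\Pi_m\leq(1+c_2\sqrt m)B^m$ for all $m\geq1$. Suppose in addition that the maximizer $\tau^*$ is unique, and that $h(\tau)\leq h(\tau^*)-\delta(\tau-\tau^*)^2$ near $\tau^*$ for some $\delta>0$. Then Eq.~(\ref{eq:gen}) gives $\Pi_m\leq c_3B^m$, and for large $m$ also $\Pi_m\geq c_1m^{-1/2}B^m$. The positive constants $c_1,c_2,c_3$ do not depend on $m$.
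\end{corollary}

\begin{pf}
Near the compact set of maximizers, $F(\cdot,\tau)$ has a positive minimizer which is smooth in $\tau$. Near any other point, some constant $\theta$ satisfies $F(\theta,\tau)<\log B$. For all large $\tau$ we can use the constant $\theta_\infty$ of Lemma~\ref{lm:low}(a). Glue these choices by a smooth partition of unity. By convexity in $\theta$, we obtain a smooth, eventually constant function $\theta(\cdot)$ such that $F(\theta(\tau),\tau)$ equals $h(\tau)$ near the maximizers and is below $\log B$ elsewhere.

Under the scaling, $\sqrt{\partial_\theta^2F}$ is multiplied by $\sqrt m$, and $\theta'$ has compact support. The choice $\omega\equiv B^m$ proves the first claim. Under the additional hypothesis we may take
\[
\omega(\tau)=B^m\exp\left\{-m\delta'\min\{(\tau-\tau^*)^2,1\}\right\}
\]
for some $\delta'>0$. Its integral over the support of $\theta'$ is $\mathcal{O}(m^{-1/2}B^m)$, which proves the second upper bound. The lower bound is Lemma~\ref{lm:low}(b).
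\end{pf}

\subsection{Auxiliary Results}
We used two classical results. First, the transition probabilities of a birth-death process satisfy
\[
P_t(i,j)P_t(i',j')\geq P_t(i,j')P_t(i',j)\qquad\textrm{for }i<i',\ j<j'
\]
(see Karlin and McGregor~\cite{KM}). Second, if a probability $\pi$ on a finite distributive lattice satisfies $\pi(z\vee z')\pi(z\wedge z')\geq\pi(z)\pi(z')$, then any two non-decreasing functions have non-negative covariance under $\pi$ (see Fortuin, Kasteleyn, and Ginibre~\cite{FKG}).

The last lemma is standard; part~(b) is a weak form of the theorem of Bahadur and Ranga Rao~\cite{BR}.

\begin{lemma}{(\textsc{Attainment and Lower Bound})}\label{lm:low}
Consider the birth-death model.
\begin{enumerate}
\item[(a)] There is $\theta_\infty>0$ with $F(\theta_\infty,\tau)\to-\infty$ as $\tau\to\infty$. The maximizers of $h$ form a non-empty compact set.
\item[(b)] Let $E[X(\tau)]<0$, and let $\Sigma_m$ be a sum of $m$ independent copies of $X(\tau)$. If $\P(X(\tau)>0)>0$, then $\P(\Sigma_m>0)\geq c_1m^{-1/2}e^{mh(\tau)}$ for some $c_1>0$ and all large $m$. Otherwise $\P(\Sigma_m=0)=e^{mh(\tau)}$.
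\end{enumerate}
\end{lemma}

\begin{pf}
The limit of $F(\theta,\tau)/\tau$ is a sum of Perron eigenvalues minus $C\theta$. It vanishes at $\theta=0$, where its derivative is the total mean rate minus $C$, which is negative. This gives $\theta_\infty$, and hence $h(\tau)\to-\infty$. The function $h$ is upper semicontinuous, being an infimum of continuous functions. It is finite for large $\tau$, because the peak rate exceeds $C$. This proves~(a).

For~(b), if $X(\tau)\leq0$ almost surely, then $e^{h(\tau)}=\P(X(\tau)=0)$. Otherwise $F(\cdot,\tau)$ has a minimizer $\theta^*>0$. Under the corresponding tilted measure, the summands are bounded and have mean zero and positive variance. By the Berry-Esseen theorem, for a sufficiently large fixed $D$, the tilted probability of $\{0<\Sigma_m\leq D\}$ is at least $c_0m^{-1/2}$ for some $c_0>0$ and all large $m$. Undoing the tilt gives $\P(\Sigma_m>0)\geq c_0e^{-\theta^*D}m^{-1/2}e^{mh(\tau)}$.
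\end{pf}

\end{document}
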